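\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\avg}{\mathrm{avg}}
\newcommand{\ang}{\mathrm{ang}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\hat}{\widehat}

\title{Estimating the Shape of a Regression Function\\ under Homogeneous Huber Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In nonparametric regression with a fraction $\epsilon$ of outliers, the minimax squared error is at least of order $\epsilon^2$. We ask how much of this barrier remains for the \emph{shape} $f-\int f$ when the unknown outlier distribution varies over the design by at most $\tau$ in total variation. For $\beta$-H\"older functions of $d$ variables, unknown noise and an unknown outlier fraction of at most $\epsilon$, we show that the minimax rate is
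\[
n^{-\frac{2\beta}{2\beta+d}}+\epsilon^{\frac{4\beta+2}{4\beta+1}}\,n^{-\frac{2\beta}{4\beta+1}}+\epsilon^2\tau .
\]
This holds up to constants if $\beta>(d-1)/2$ and up to a logarithmic factor otherwise. With a common outlier distribution, the shape can therefore be estimated uniformly consistently even when most responses are outliers, and the price is a new, dimension-free exponent. Local medians do not achieve this. Our polynomial-time estimator fits a circle to the conditional characteristic function of the responses. For standard Gaussian noise the rate is the same, except on the line with $\beta<1/2$, where for $\tau=0$ the middle term becomes $\epsilon^{4/3}n^{-1/3}$.
\end{abstract}

\section{Introduction}

Regression on a regular grid is a basic model for signals and images. At each of the $n=p^d$ points $x\in\{1/p,\ldots,1\}^d$ one records a noisy value $y_x$ of an unknown function $f:[0,1]^d\to\mathbb R$. If $f$ is $\beta$-H\"older and the noise is Gaussian, the best possible squared $L_2$ error is of order $n^{-2\beta/(2\beta+d)}$ \citep{stone}.

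\citet{du} studied this problem under Huber's contamination model,
\[
y_x\sim(1-\epsilon)N(f(x),1)+\epsilon Q(x),
\]
with arbitrary outlier distributions $Q(x)$. Using local binning medians followed by smoothing, they obtained the minimax rate $n^{-2\beta/(2\beta+d)}+\epsilon^2$.

Two features of their work lead to our question. First, their lower bound $\epsilon^2$ compares two \emph{constant} functions, so it concerns only the overall level of $f$. Second, their model lets $Q(x)$ change completely from one design point to the next, but their one-dimensional simulations draw all outliers from a single distribution, as a faulty recording device would.
\begin{quote}
\emph{If the outliers have the same unknown distribution everywhere, or nearly so, how well can the shape $f-\int f$ be estimated?}
\end{quote}
The shape determines all contrasts $f(x)-f(x')$ and the positions of all peaks. We measure the error by $\sd(\hat f-f)^2$, where $\sd(g)=\min_{m\in\mathbb R}\|g-m\|_2$.

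\paragraph{Our contributions:}
Let $\tau$ bound the total variation distance between the outlier distributions at any two design points. We show that the minimax rate for the shape is
\begin{equation}\label{eq:rate}
n^{-\frac{2\beta}{2\beta+d}}+\epsilon^{2-2\gamma}n^{-\gamma}+\epsilon^2\tau,
\qquad \gamma=\frac{2\beta}{4\beta+1}
\end{equation}
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). At $\tau=1$ this is the rate of \citet{du}. At $\tau=0$ it tends to zero for every fixed $\epsilon<1$. Our upper and lower bounds agree up to constants unless both $\beta\le(d-1)/2$ and $\epsilon>(\log n)^{-1/2}$. In that case a gap of at most a factor $\log n$ remains.

The estimator does not use the noise distribution, and at $\tau=0$ it adapts to $\epsilon$. For symmetric noise and $\tau=0$, it also recovers each fixed nonconstant $f$, level included, at the uncontaminated rate (Theorem~\ref{thm:level}). Finally, we determine what is gained at $\tau=0$ by knowing that the noise is standard Gaussian (Theorem~\ref{thm:gauss}).

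\subsection{Related work}

Minimax theory under Huber's model was developed by \citet{chen} and \citet{gao}. Later work on nonparametric regression considers stronger adversaries \citep{zhao} and general classes with heavy-tailed noise \citep{li}. In these models a fixed fraction of outliers rules out consistency. \citet{diak} obtain consistency, at a logarithmic rate, in linear regression with arbitrary $Q(x)$. They use the tails of a Gaussian design, which have no counterpart on a bounded grid. In density estimation, \citet{liu} showed that structured and arbitrary contamination lead to different rates.

Outliers that are \emph{added} to the signal independently of $x$ are another form of i.i.d.\ noise, and can be handled by medians or M-estimators \citep{brown,dorsi}. Our outliers \emph{replace} the response, so the distribution of the residual depends on $f(x)$.

At $\tau=0$ our model is a mixture of two regressions, one of which is constant. The closest work is that of \citet{kitamura}. They identify mixtures of non-parallel regressions with unknown errors and give an estimator with a polynomial rate. The idea that variation in $x$ separates the components is theirs, and one of their arguments uses characteristic functions at three covariate values. Our rate is uniform over a H\"older ball and is determined by nearly constant $f$, where the non-parallel condition degenerates. \citet{vdk} and \citet{werner} treat mixtures whose second component is known, or known up to scale. To our knowledge, the last two terms of \eqref{eq:rate} are new.

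We also borrow three devices. Characteristic functions were used for robust mean estimation by \citet{bahmani}. Fitting a circle through linear equations goes back at least to \citet{kasa}. Choosing the smallest parameter that nearly solves the estimating equations is the principle of the Dantzig selector \citep{candes}.

\subsection{Function Classes and Contamination Classes}

\begin{defn}
Let $\ell$ be the largest integer smaller than $\beta>0$. The class $\Lambda(\beta,L)$ consists of the functions on $[0,1]^d$ whose partial derivatives of orders $0,\ldots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-H\"older with constant $L$.
\end{defn}

\begin{defn}
For $\tau\in[0,1]$, the class $\mathcal M(\epsilon,\tau)$ consists of the models with independent responses
\[
y_x\sim\theta\,P(\cdot-f(x))+(1-\theta)\,Q(x),
\]
where $f\in\Lambda(\beta,L)$, $\theta\in[1-\epsilon,1]$, $\int|u|\,dP(u)\le1$, and $\mathrm{TV}(Q(x),Q(x'))\le\tau$ for all design points $x,x'$. The subclass with $P=N(0,1)$ is denoted by $\mathcal M_N(\epsilon,\tau)$.
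\end{defn}

The model of \citet{du} is $\mathcal M_N(\epsilon,1)$. Throughout, $\epsilon\le\epsilon_0$ for a fixed $\epsilon_0<1$. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $\beta,L,d,\epsilon_0$, and $n$ exceeds such a constant. We write
\[
r=n^{-\frac{\beta}{2\beta+d}},\qquad \rho=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{2\beta+d}},\qquad \zeta=\epsilon\tau,
\]
and $\avg_A$ for the average over a finite set $A$.

\section{Two Natural Approaches and Why They Fail}

In both examples $d=1$, $\tau=0$ and the noise is standard Gaussian.

\paragraph{Example I: Local Binning Median}
Let $f(x)=x-1/2$, let $Q$ be the point mass at zero, and let $\theta=1-\epsilon>1/2$. The median of $y_x$ is $\mathrm{sgn}(f(x))\,(|f(x)|-b_\epsilon)_+$, where $b_\epsilon=\Phi^{-1}(1/(2\theta))$ is of order $\epsilon$ for small $\epsilon$. The bin medians converge to this function. Their limiting error is $+b_\epsilon$ on the left and $-b_\epsilon$ on the right, apart from a short central interval. No shift removes it, so the squared shape error stays of order $\epsilon^2$.

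\paragraph{Example II: Smoothing a Bounded Transform}
For bounded $\psi$, such as a truncation, $\E\psi(y_x)=\theta\Psi(f(x))+\text{constant}$ with a known function $\Psi$. The outliers now cause only a shift and an attenuation. However, $\theta$ is unknown, and ignoring it produces a relative error of order $\epsilon$. To first order in the amplitude of $f$, changes in $\E\psi(y_x)$ cannot separate $\theta$ from that amplitude. A consistent method has to use the curvature of the transform.

\section{Circle Fitting Estimator}\label{sec:circle}

Put $t=1/(L+2)$ and $Y_x=e^{ity_x}$. Fix a design point $x_0$ and define
\[
c=(1-\theta)\int e^{ity}\,Q(x_0)(dy),\qquad Re^{i\alpha}=\theta\int e^{itu}\,dP(u),\qquad Z(x)=c+Re^{i(tf(x)+\alpha)}.
\]
Since $|\int e^{itu}dP-1|\le t\le1/2$, we may take $|\alpha|\le2t$. Then
\begin{equation}\label{eq:basic}
|\E Y_x-Z(x)|\le2\zeta,\quad |c|\le\epsilon,\quad |Z|\le1,\quad \tfrac{1-\epsilon_0}{2}\le R\le1,\quad |tf+\alpha|\le1 .
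\end{equation}
The function $S=\Im Z$ is an increasing bi-Lipschitz transform of $f$. The estimator rests on two observations.

\paragraph{\emph{The circle}.}
The values of $Z$ lie on a circle with center $c$, and $tf$ is their angle up to a constant. So it is enough to locate $c$. An error in $c$ mostly shifts all angles together, and it distorts the shape only in proportion to the length of the arc.

\paragraph{\emph{Binning by value}.}
Three points determine a circle. We obtain them by pooling design points at which a pilot estimate of $S$ takes similar values, wherever they lie in the cube. Such bins can be much larger than spatial ones.

\medskip
Split the grid into halves $G$ and $G'$ according to the parity of $px_1$. Let $\hat Z$ be the tensor-product local polynomial smoother of degree $\ell$ applied to $(Y_x)_{x\in G}$ with bandwidth $r^{1/\beta}$. Let $U$ be the same smoother applied to $(\Im Y_x)_{x\in G'}$ with bandwidth $\rho^{1/\beta}$. Define the bins
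\begin{equation}\label{eq:bins}
A_k=A_k(u,b)=\{x\in G:\ |U(x)-u-kb|\le2\eta b\},\qquad k=-1,0,1 .
\end{equation}
Here $\eta$ is a small constant, and $K$ below is a large constant chosen after $\eta$. Fix a smooth compactly supported function $\ang:\mathbb C\to\mathbb R$ that equals $\arg z$ whenever $(1-\epsilon_0)/2\le|z|\le1$ and $|\arg z|\le1$.

\begin{algorithm}[h]
\caption{Circle fitting}\label{alg}
\begin{algorithmic}[1]
\STATE For $b\in\{1,\frac12,\frac14,\ldots\}$ with $b\ge K(\rho+\zeta)$ and $u\in b\mathbb Z\cap[-1,1]$, put $N=\min_k|A_k|$ and $\Delta=N^{-1/2}+\zeta+rb$.
\STATE Among the pairs $(u,b)$ with $N\ge1$, select one that minimizes $\Delta/b^2$.
\STATE Put $\hat M_k=\avg_{A_k}Y$, \ $\hat V_k=\avg_{A_k}|\hat Z-\avg_{A_k}\hat Z|^2$ \ and \ $\hat F_k(z)=|\hat M_k-z|^2+\hat V_k$.
\STATE Let $\hat c$ be the point $z\in\mathbb C$ of least modulus with $|\hat F_k(z)-\hat F_0(z)|\le K\Delta$ for $k=\pm1$. If there is no pair in Step 2, or no such point, put $\hat c=0$.
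\STATE \textbf{Output}: $\hat f(x)=t^{-1}\ang(\hat Z(x)-\hat c)$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} examines $O(1/\rho)$ pairs, and the constraints in Step 4 are linear in $z$, so it runs in polynomial time. Our main lemma bounds the error in the center.

\begin{lem}\label{lem:center}
Consider any model in $\mathcal M(\epsilon,\tau)$ and let $a=\sd(f)$. There is a constant $C_0$ such that, with probability at least $0.95$, $|\hat c-c|\le2\epsilon$ and
\[
|\hat c-c|\lesssim\frac ra+\frac{1}{\sqrt{n\,a^{4+1/\beta}}}+\frac{\zeta}{a^2}\qquad\text{if } a\ge C_0(\rho+\zeta).
\]
\end{lem}

To interpret the middle term, note that an arc of length $a$ departs from its chord by about $a^2$. A H\"older function can stay at the two ends of the arc on all but a fraction $a^{1/\beta}$ of the cube. Only $na^{1/\beta}$ observations then carry information about the curvature.

\begin{thm}[Error Bound for the Shape]\label{thm:upper}
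For every model in $\mathcal M(\epsilon,\tau)$, with probability at least $0.9$,
\[
\sd(\hat f-f)^2\lesssim r^2+\epsilon^{2-2\gamma}n^{-\gamma}+\epsilon^2\tau+\epsilon^2\rho^2 .
\]
\end{thm}

\begin{thm}[Error Bound for the Whole Function]\label{thm:level}
Suppose also that $P$ is symmetric about zero, and let $a=\sd(f)$. With probability at least $0.9$, $\|\hat f-f\|_2^2\lesssim r^2+\epsilon^2$ and
\[
\|\hat f-f\|_2^2\lesssim\frac{r^2}{a^2}+\frac1{n\,a^{4+1/\beta}}+\frac{\epsilon^2\tau^2}{a^4}\qquad\text{if } a\ge C_0(\rho+\zeta).
\]
\end{thm}

\begin{rem}
If $\beta>(d-1)/2$, then $\gamma<2\beta/(2\beta+d)$, and the second term in Theorem~\ref{thm:upper} absorbs $\epsilon^2\rho^2$. In all cases $\epsilon^2\rho^2\le r^2\epsilon^2\log n$.
\end{rem}

\begin{rem}
The algorithm uses $\epsilon$ and $\tau$ only through $\zeta$. At $\tau=0$, the bounds therefore hold with the actual outlier fraction $1-\theta$ in place of $\epsilon$.
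\end{rem}

\section{Exploiting Gaussian Noise}

For standard Gaussian noise the radius is $R=\theta e^{-t^2/2}$. Given the radius, chords determine differences of angles. The radius can in turn be estimated from two bins by comparing the frequencies $t$, $2t$ and $3t$. This uses an effect of order $a^3$ in place of $a^2$, but it needs no observations from the middle of the arc.

\begin{thm}\label{thm:gauss}
Consider the class $\mathcal M_N(\epsilon,0)$. In each case below, a polynomial-time estimator $\tilde f$ satisfies the bound with probability at least $0.9$.
\begin{enumerate}
\item[(a)] If $\theta$ is known, then $\sd(\tilde f-f)^2\lesssim r^2$.
\item[(b)] If $\theta$ is unknown, then $\sd(\tilde f-f)^2\lesssim r^2+\epsilon^{4/3}n^{-1/3}+\epsilon^2\rho^2$.
\end{enumerate}
\end{thm}

\begin{rem}
We have $\gamma<1/3$ exactly when $\beta<1/2$. If also $d\ge2$, the middle term of \eqref{eq:rate} is already at most $r^2$. So part (b) improves on Theorem~\ref{thm:upper} only for $d=1$ and $\beta<1/2$. In that case its last term can be dropped when $\beta>1/4$.
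\end{rem}

\section{Minimax lower bounds}

\begin{thm}\label{thm:lower}
There is a constant $c_*>0$ such that
\[
\inf_{\hat f}\ \sup_{\mathcal M(\epsilon,\tau)}\ \Pr\Big[\sd(\hat f-f)^2\ge c_*\big(r^2+\epsilon^{2-2\gamma}n^{-\gamma}+\epsilon^2\tau\big)\Big]\ge\frac14 .
\]
The same holds over $\mathcal M_N(\epsilon,\tau)$ with $\gamma$ replaced by $\max\{\gamma,1/3\}$.
\end{thm}

\begin{rem}
For fixed $\epsilon>0$ and $\tau=0$, the exponent in \eqref{eq:rate} is that of uncontaminated regression in dimension $\max\{d,2\beta+1\}$. For example, Lipschitz functions on the line have the exact rate $n^{-2/3}+\epsilon^{6/5}n^{-2/5}$, with Gaussian or with unknown noise. In the Gaussian case, Theorem~\ref{thm:gauss}(a) shows that the extra term is entirely the cost of not knowing the single number $\theta$.
\end{rem}

\appendix
\section{Proofs}

\subsection{Auxiliary Lemmas}

The real and imaginary parts of $Z$ are smooth functions of $f$, so they belong to $\Lambda(\beta,C)$ for a constant $C$. Let $\bar S$ and $\bar a$ be the mean and standard deviation of $S$ under the uniform distribution on $G$.

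\begin{lem}[Smoothing]\label{lem:smooth}
(i) With probability at least $0.99$, $\max_{G}|U-S|\le C_1(\rho+\zeta)$ for a constant $C_1$.
(ii) $\E|\hat Z(x)-Z(x)|^2\lesssim(r+\zeta)^2$ for all $x\in[0,1]^d$.
(iii) $\sd(f)\lesssim\bar a+r$.
\end{lem}

\begin{proof}
Each half grid is a product of arithmetic progressions. For a bandwidth $h$ with $ph$ large, the local polynomial weights $w_{x'}(x)$ reproduce polynomials of degree $\ell$, vanish if $\|x-x'\|_\infty>h$, and are $O(1/(nh^d))$ (\citealp[Section~1.6]{tsybakov}, applied in each coordinate). By \eqref{eq:basic}, the bias is $O(h^\beta+\zeta)$. Also $\sum_{x'}w_{x'}(x)^2\lesssim1/(nh^d)$. This gives (ii), and Hoeffding's inequality with a union bound gives (i).

For (iii), take $h=r^{1/\beta}$ and $g=S-\bar S$. Then $g(x)=\sum_{x'\in G}w_{x'}(x)g(x')+O(r)$. By Cauchy--Schwarz, $g(x)^2\lesssim\sum_{x'}|w_{x'}(x)|g(x')^2+r^2$. Now integrate, using $\int|w_{x'}(x)|\,dx\lesssim1/n$ and $\sd(f)\asymp\sd(S)\le\|g\|_2$.
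\end{proof}

Next we show that large, well-separated bins exist. We use the following fact twice. If $X\ge0$ and $\E X^2\ge4B_0^2>0$, then for some integer $m\ge0$,
\begin{equation}\label{eq:dyadic}
\Pr[B\le X<2B]\ge8^{-m}/4,\qquad\text{where } B=2^mB_0 .
\end{equation}
Indeed, otherwise $\E X^2\le B_0^2+\sum_{m\ge0}4^{m+1}B_0^2\,8^{-m}/4=3B_0^2$.

\begin{lem}[Three Levels]\label{lem:three}
Fix $\eta\in(0,1)$. If $\bar a\ge Cp^{-\beta}$ with $C$ large enough, there are a power of two $b$ with $\bar a\lesssim b\le1$ and a point $u\in b\mathbb Z\cap[-1,1]$ such that
\[
\#\{x\in G:|S(x)-u-kb|\le\eta b\}\gtrsim n\,b^{-4}\,\bar a^{4+1/\beta},\qquad k=-1,0,1 .
\]
\end{lem}

\begin{proof}
\emph{Step 1: many segments cross the same levels.} Let $I_j$ be the segment across the cube in direction $j$ through a uniform point of $G$. Let $X_j=\max_{I_j}S-\min_{I_j}S$. Since $G$ is a product set, the Efron--Stein inequality gives $\bar a^2\le\sum_j\E X_j^2$. Fix $j$ with $\E X_j^2\ge\bar a^2/d$, and apply \eqref{eq:dyadic} with $B_0=\bar a/(2\sqrt d)$.

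The mean of $S$ over $I_j\cap G$ has variance at most $\bar a^2$. By Chebyshev's inequality it lies within $8^{(m+1)/2}\bar a$ of $\bar S$, except with probability at most $8^{-m}/8$. So for a fraction at least $8^{-m}/8$ of the segments, the range of $S$ is an interval with length in $[B,2B)$ that lies within $O(2^{m/2}B)$ of $\bar S$.

Let $b$ be the power of two in $(B/8,B/4]$. Then $b\le1$ because $|S|\le1$. Each of these ranges contains $[u-b,u+b]$ for some $u\in b\mathbb Z\cap[-1,1]$, and only $O(2^{m/2})$ values of $u$ can occur. Hence one value of $u$ serves a fraction $\gtrsim2^{-7m/2}\gtrsim(\bar a/b)^4$ of all segments.

\emph{Step 2: each crossing is slow.} On such a segment $S$ takes the value $u+kb$. We claim that it stays within $\eta b$ of this value on a subsegment of length $\gtrsim b^{1/\beta}$. For $\beta\le1$ this is the H\"older condition.

For $\beta>1$, take any point $x$ of the segment and a subsegment of length $\omega=\min\{B^{1/\beta},1\}$ containing it. On this subsegment, the Taylor polynomial of degree $\ell$ of $S-S(x)$ at $x$ is bounded by $2B+O(\omega^\beta)\lesssim B$. By equivalence of norms on polynomials of degree $\ell$, $|\partial_jS(x)|\lesssim B/\omega\asymp b^{1-1/\beta}$. This proves the claim.

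If $C$ is large, the subsegment in the claim is many grid steps long. It therefore contains a fraction $\gtrsim b^{1/\beta}$ of the points of $G$ on its segment. The total count is $\gtrsim n(\bar a/b)^4b^{1/\beta}$, and $b\gtrsim\bar a$.
\end{proof}

\begin{lem}[Two Levels]\label{lem:two}
Fix $\eta\in(0,1)$ and suppose $\bar a>0$. There are values $u_*\pm b_*$ of $S$, with $b_*\gtrsim\bar a$, such that each of the two sets $\{x\in G:|S(x)-(u_*\pm b_*)|\le\eta b_*/4\}$ has $\gtrsim n(\bar a/b_*)^6$ points.
\end{lem}

\begin{proof}
Let $x,x'$ be independent uniform points of $G$. Apply \eqref{eq:dyadic} to $X=|S(x)-S(x')|$ with $B_0=\bar a/2$. The probability that both values are farther than $4B$ from $\bar S$ is at most $(\bar a/(4B))^4\le8^{-m}/16$. So with probability at least $8^{-m}/8$, they differ by at least $B$ and both lie within $6B$ of $\bar S$.

Cut this range into $O(1/\eta)$ intervals of length at most $\eta B/8$. One pair of intervals carries probability $\gtrsim8^{-m}$ of this event. Each of the two intervals then has mass $\gtrsim8^{-m}\gtrsim(\bar a/B)^6$. Choose in them two values of $S$ that differ by $2b_*\ge B$.
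\end{proof}

The last lemma says that three bins determine the center stably.

\begin{lem}[Stability of the Center]\label{lem:geom}
Let $\eta$ be small enough and $b\le1$. Suppose $|S-u-kb|\le3\eta b$ on nonempty finite sets $A_k$, $k=-1,0,1$, and put $F_k(z)=\avg_{A_k}|Z-z|^2$. Then for all $z\in\mathbb C$,
\[
|z-c|\lesssim b^{-2}\max_{k=\pm1}|F_k(z)-F_0(z)| .
\]
\end{lem}

\begin{proof}
We have $\Re Z=H(S)$, where $H(s)=\Re c+\sqrt{R^2-(s-\Im c)^2}$ on the interval $|s-\Im c|\le R\sin1$. On this interval $|H'|\lesssim1$ and $1\le|H''|\lesssim1$. Write $\avg_{A_k}Z=h_k+is_k$. Taylor's formula gives $h_k=H(s_k)+O(\eta^2b^2)$. If $\eta\le1/12$, consecutive $s_k$ differ by between $b/2$ and $3b/2$.

For $k=\pm1$, the slope $\sigma_k=(h_k-h_0)/(s_k-s_0)$ is thus within $O(\eta^2b)$ of the corresponding chord slope of $H$. The two chord slopes differ by $(s_1-s_{-1})|H''(s)|/2\ge b/2$ for some $s$. Hence $|\sigma_k|\lesssim1$, and $|\sigma_1-\sigma_{-1}|\ge b/4$ for small $\eta$.

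Write $z-c=v_1+iv_2$. The function $F_k-F_0$ is affine, and it vanishes at $c$ because $F_k(c)=R^2$. Therefore
\[
F_k(z)-F_0(z)=-2(s_k-s_0)(\sigma_kv_1+v_2).
\]
If $D$ is the maximum in the statement, then $|\sigma_kv_1+v_2|\le D/b$ for $k=\pm1$. Subtracting gives $|v_1|\le8D/b^2$, and then $|v_2|\lesssim D/b^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:center}}

Take $K\ge\max\{1,C_1/\eta\}$. Condition on the responses in $G'$, and assume the event in Lemma~\ref{lem:smooth}(i). For every $b\ge K(\rho+\zeta)$,
\begin{equation}\label{eq:sandwich}
\{x\in G:|S-u-kb|\le\eta b\}\subset A_k\subset\{x\in G:|S-u-kb|\le3\eta b\}.
\end{equation}
If Step 2 finds no pair, then $|\hat c-c|=|c|\le\epsilon$. Otherwise the selected bins are now fixed. Let $M_k$ and $V_k$ be the mean and variance of $Z$ over $A_k$. Then $F_k(z)=|M_k-z|^2+V_k$, and $V_k\lesssim b^2$ because $Z$ is a Lipschitz function of $S$. By \eqref{eq:basic}, Lemma~\ref{lem:smooth}(ii) and Markov's inequality, with conditional probability at least $0.98$,
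\[
|\hat M_k-M_k|\lesssim N^{-1/2}+\zeta,\qquad \avg_{A_k}|\hat Z-Z|^2\lesssim(r+\zeta)^2\qquad\text{for all }k .
\]
The second bound gives $|\hat V_k^{1/2}-V_k^{1/2}|\lesssim r+\zeta\le b$, so $|\hat V_k-V_k|\lesssim(r+\zeta)b$. Consequently
\[
|\hat F_k(z)-F_k(z)|\le C_2\Delta\qquad\text{for }|z|\le1,
\]
where $C_2$ does not depend on $K$. Take also $K\ge2C_2$. Since $F_k(c)=R^2$ for all $k$, the point $c$ is feasible in Step 4. Thus $|\hat c|\le|c|\le\epsilon$, which proves the first claim. It also follows that $|F_k(\hat c)-F_0(\hat c)|\le2K\Delta$, so Lemma~\ref{lem:geom} gives
\[
|\hat c-c|\lesssim\Delta/b^2=\frac{1}{\sqrt{Nb^4}}+\frac{\zeta}{b^2}+\frac rb .
\]
Now suppose $a\ge C_0(\rho+\zeta)$ with $C_0$ large. Then $\bar a\gtrsim a$ by Lemma~\ref{lem:smooth}(iii), and Lemma~\ref{lem:three} applies because $\rho\ge p^{-\beta}$. Its pair $(u,b)$ has $b\gtrsim a$, so it is examined in Step 1. By \eqref{eq:sandwich} it has $Nb^4\gtrsim na^{4+1/\beta}$. The selected pair has no larger value of $\Delta/b^2$, which proves the second claim. \qed

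\subsection{Proof of Theorems~\ref{thm:upper} and~\ref{thm:level}}

With probability at least $0.9$, the conclusions of Lemma~\ref{lem:center} hold and $\|\hat Z-Z\|_2\lesssim r+\zeta$. Put $J(z)=\ang(z-\hat c)-\ang(z-c)$. Since $\ang(Z-c)=tf+\alpha$,
\[
t(\hat f-f)-\alpha=\big[\ang(\hat Z-\hat c)-\ang(Z-\hat c)\big]+J(Z).
\]
The bracket has $L_2$ norm $\lesssim r+\zeta$. The first and second derivatives of $\ang$ are bounded, so both $\sup|J|$ and the Lipschitz constant of $J$ are $\lesssim|\hat c-c|$.

If $P$ is symmetric, then $\alpha=0$ and $\|\hat f-f\|_2\lesssim r+\zeta+|\hat c-c|$. As $a\le L$, Lemma~\ref{lem:center} gives Theorem~\ref{thm:level}.

In general, the identity $\sd(g)^2=\frac12\iint(g(x)-g(x'))^2\,dx\,dx'$ and the bound $|Z(x)-Z(x')|\le|f(x)-f(x')|$ give
\[
\sd(\hat f-f)\lesssim r+\zeta+a\,|\hat c-c| .
\]
If $a<C_0(\rho+\zeta)$, the last term is $\lesssim\epsilon\rho+\zeta$. Otherwise, since $1/\gamma=2+1/(2\beta)$, it is at most a constant times
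\[
r+\min\{\epsilon a,\ n^{-1/2}a^{1-1/\gamma}\}+\min\{\epsilon a,\ \zeta/a\}\ \le\ r+\epsilon^{1-\gamma}n^{-\gamma/2}+\epsilon\sqrt\tau .
\]
Here we bounded the two minima by geometric means with weights $(1-\gamma,\gamma)$ and $(\frac12,\frac12)$. Since $\zeta\le\epsilon\sqrt\tau$, Theorem~\ref{thm:upper} follows. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Here $\zeta=0$, $\alpha=0$ and $R=\theta e^{-t^2/2}$.

\paragraph{From the radius to the shape.}
The function
\[
\chi(z)=2\,\mathrm{sgn}(\Im z)\,\arcsin\min\{|z|/2,\ |\Im z|,\ \sin1\}
\]
is Lipschitz on $\mathbb C$. Since $e^{is}-e^{is'}=2i\sin(\frac{s-s'}2)e^{i(s+s')/2}$ and $\cos1>1/2$, we have $\chi(e^{is}-e^{is'})=s-s'$ for $s,s'\in[-1,1]$. Given $\hat\theta\in[1-\epsilon_0,1]$, define
\[
\tilde f(x)=\frac1t\int\chi\Big(\frac{\hat Z(x)-\hat Z(x')}{\hat\theta e^{-t^2/2}}\Big)\,dx' .
\]
With $Z,\theta$ in place of $\hat Z,\hat\theta$, this formula returns $f-\int f$. Hence, with $a=\sd(f)$,
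\begin{equation}\label{eq:radius}
\sd(\tilde f-f)\lesssim\|\hat Z-Z\|_2+a\,|\hat\theta-\theta| .
\end{equation}
The first term is $\lesssim r$ with probability at least $0.98$. Taking $\hat\theta=\theta$ proves (a).

\paragraph{An identity for $\theta$.}
We use only the bins $A_{\pm1}$ of \eqref{eq:bins}, with $u,b\in\rho\mathbb Z$, $|u|\le1$ and $K\rho\le b\le1$. Put $N=\min\{|A_1|,|A_{-1}|\}$. Select a pair with $N\ge1$ that minimizes $b^{-3}N^{-1/2}+r/b$. As before, we condition on the responses in $G'$ and assume \eqref{eq:sandwich}. Write
\[
[g]=\avg_{A_1}g-\avg_{A_{-1}}g,\qquad \Gamma(g)=4[g][g^3]-3[g^2]^2 .
\]
Expanding shows that $\Gamma$ does not change when a constant is added to $g$. Let $v=e^{-t^2/2}\sin(tf)$ and $\mu_j=\theta[v^j]$. The function $g=S-u$ equals $\theta v$ plus a constant, so
\[
\Gamma(g)=\theta^4\,\Gamma(v)=\theta^2(4\mu_1\mu_3-3\mu_2^2).
\]
On $A_{\pm1}$ we have $g=\pm b+O(\eta b)$. Thus $\Gamma(g)=16b^4(1+O(\eta))\ge b^4$ for small $\eta$.

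\paragraph{Estimating $\theta$.}
For $j\le3$, $v^j$ is a linear combination of the functions $e^{iktf}$ with $|k|\le j$. Replace each of them by $e^{k^2t^2/2}e^{ikty}$ to obtain a bounded real function $T_j(y)$. Then $\E T_j(y_x)-\theta v(x)^j$ does not depend on $x$. So $\hat\mu_j=[T_j(y)]$ is unbiased for $\mu_j$ and has variance $O(1/N)$. Also $|\mu_j|\lesssim b$.

Let $\hat g$ be $\Im\hat Z-u$ clipped to $[-2b,2b]$. On the two bins, $|\hat g^j-g^j|\lesssim b^{j-1}|\hat Z-Z|$. Put $\hat\Gamma=4\hat\mu_1\hat\mu_3-3\hat\mu_2^2$. By Markov's inequality, with conditional probability at least $0.98$,
\[
|\hat\Gamma-\theta^{-2}\Gamma(g)|+|\Gamma(\hat g)-\Gamma(g)|\lesssim\Delta':=bN^{-1/2}+N^{-1}+b^3r,
\]
with a constant that does not depend on $K$. Let $\hat\theta$ be the largest $z\in[1-\epsilon_0,1]$ with $|\hat\Gamma-z^{-2}\Gamma(\hat g)|\le K\Delta'$. Put $\hat\theta=1$ if there is no pair or no such $z$.

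For large $K$ the value $\theta$ is feasible whenever there is a pair. So in all cases $0\le\hat\theta-\theta\le\epsilon$. When there is a pair, we also get $|\hat\theta^{-2}-\theta^{-2}|\,b^4\lesssim\Delta'$. Since $b^{-4}N^{-1}\le(b^{-3}N^{-1/2})^2$ and $|\hat\theta-\theta|\le1$, this gives
\[
|\hat\theta-\theta|\lesssim b^{-3}N^{-1/2}+r/b .
\]
Suppose $a\ge C\rho$ with $C$ large, so that $\bar a\gtrsim a$. Round $u_*,b_*$ from Lemma~\ref{lem:two} toward zero to multiples $u,b$ of $\rho$. Then $b\ge b_*/2\ge K\rho$ and $\eta b_*/4+2\rho\le\eta b$. By \eqref{eq:sandwich}, this pair has $Nb^6\gtrsim na^6$. Hence $|\hat\theta-\theta|\lesssim n^{-1/2}a^{-3}+r/a$. For every value of $a$ we conclude that
\[
a\,|\hat\theta-\theta|\lesssim\epsilon\rho+r+\min\{\epsilon a,\ n^{-1/2}a^{-2}\}\le\epsilon\rho+r+\epsilon^{2/3}n^{-1/6}.
\]
Together with \eqref{eq:radius}, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

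It is enough to treat the three terms separately. For $r^2$, take $\theta=1$ and Gaussian noise, and apply the usual Fano argument with $\asymp r^{-d/\beta}$ disjoint bumps of height $\asymp r$ (\citealp{stone}; \citealp[Section~2.6]{tsybakov}). If each bump has integral zero, the $\sd$ and $L_2$ distances between the hypotheses coincide, so the argument applies unchanged.

For the other two terms we assume $\epsilon>0$ and use two hypotheses. If their laws are within $1/2$ in total variation, then under one of them any estimator has $\sd(\hat f-f)\ge\sd(f_0-f_1)/2$ with probability at least $1/4$.

\paragraph{The two hypotheses.}
Let $\delta=c_0\epsilon$ for a small constant $c_0\le1/4$, and let $0\le a\le1/20$. For a function $g$ with $|g|\le1$, put
\[
\theta_0=1-\epsilon/2,\qquad\theta_1=\theta_0-\delta,\qquad a_j=a/\theta_j\le1/5,\qquad f_j=a_jg .
\]
Then $\sd(f_0-f_1)\asymp\epsilon a\,\sd(g)$. Let $\xi\sim N(0,1)$. The noise $P_0$ is the law of $\xi+a_1\nu$, and $P_1$ is the law of $\xi+a_0\nu$. For $\mathcal M_N$ we take $\nu=0$. For $\mathcal M$ we take $\nu$ uniform on $[-1,1]$ and independent of $\xi$. In both cases $\int|u|\,dP_j\le1$.

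Let $\varphi$ and $q$ be the densities of $N(0,1)$ and $N(0,3/2)$. At a point where $g(x)=s$, the uncontaminated parts of the two response densities differ by
\[
D_s(y)=\theta_0\,\E\varphi(y-z_0)-\theta_1\,\E\varphi(y-z_1),\qquad z_0=a_0s+a_1\nu,\quad z_1=a_1s+a_0\nu .
\]
Clearly $\int D_s=\delta$. We claim that, with absolute constants,
\begin{equation}\label{eq:D}
|D_s-\delta\varphi|\lesssim\delta a^2q,\qquad\text{and}\qquad
\begin{cases}D_1=D_{-1}&\text{if $\nu$ is uniform},\\ |D_1-D_{-1}|\lesssim\delta a^3q&\text{if }\nu=0.\end{cases}
\end{equation}
Fix $y$ and let $W(z)=\varphi(y-z)-\varphi(y)+z\varphi'(y)$. For $|z|\le1$ we have $|W(z)|\lesssim z^2q(y)$ and $|W'(z)|\lesssim|z|q(y)$. Since $\theta_0\E z_0=\theta_1\E z_1$, the linear terms in $D_s$ cancel, and
\[
D_s-\delta\varphi=\delta\,\E W(z_0)+\theta_1\,\E\big(W(z_0)-W(z_1)\big).
\]
As $|z_j|\lesssim a$ and $|z_0-z_1|\lesssim\delta a$, the first claim follows.

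If $\nu=0$, then $D_1-D_{-1}=\theta_0W_o(a_0)-\theta_1W_o(a_1)$, where $W_o(z)=W(z)-W(-z)$. The same argument applies, now with $|W_o(z)|\lesssim|z|^3q$ and $|W_o'(z)|\lesssim z^2q$.

If $\nu$ is uniform and $\nu'$ is an independent copy of it, then
\[
\theta_0\,\E\big(\varphi(y-a_0-a_1\nu)-\varphi(y+a_0-a_1\nu)\big)=-2a\,\E\varphi'(y-a_0\nu'-a_1\nu).
\]
The right side is symmetric in the indices $0$ and $1$, so $D_1=D_{-1}$. This proves \eqref{eq:D}.

In particular $|D_s|\lesssim\delta q$. So for small $c_0$,
\[
q_s=\frac{\epsilon q/2+D_s}{\epsilon/2+\delta}
\]
is a probability density. Under hypothesis $0$ the outliers always have density $q$. If under hypothesis $1$ the outliers at $x$ have density $q_s$, then the two densities of $y_x$ differ by exactly $D_{g(x)}-D_s$.

\paragraph{The term $\epsilon^2\tau$.}
Take $g(x)=x_1$ and $a=c_1\sqrt\tau$. Under hypothesis $1$, use the outlier density $q_{g(x)}$ at $x$. By \eqref{eq:D}, any two of these densities are within $O(a^2)$ in total variation. So for small $c_1$ both hypotheses belong to the class. Their laws are identical, and $\sd(f_0-f_1)^2\asymp\epsilon^2\tau$.

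\paragraph{The middle term.}
Let $\gamma'=\gamma$ for $\mathcal M$ and $\gamma'=\max\{\gamma,1/3\}$ for $\mathcal M_N$. If $n\epsilon^2<1$, the term is at most $1/n\le r^2$. So assume $n\epsilon^2\ge1$.

Let $\psi:\mathbb R\to[-1,1]$ be smooth, with $\psi(s)=\mathrm{sgn}(s)$ for $|s|\ge1$. Among the midpoints of consecutive multiples of $1/p$, let $x_*$ be one closest to $1/2$. Put
\[
\omega=\tfrac14(n\epsilon^2)^{-\gamma'/(2\beta)},\qquad a=c_1\omega^\beta,\qquad g(x)=\psi\Big(\frac{x_1-x_*}{\omega}\Big).
\]
For small $c_1$, both $f_j$ belong to $\Lambda(\beta,L)$. Also $\sd(g)\asymp1$, and $g=\pm1$ at all but at most $4\omega n$ design points. Under hypothesis $1$, use the outlier density $q_1$ everywhere. Each hypothesis then has a common outlier distribution, so both belong to the class for every $\tau$.

Under hypothesis $0$ the density of $y_x$ is at least $\frac12\varphi(|y|+1)$, and $\int q(y)^2/\varphi(|y|+1)\,dy<\infty$. By \eqref{eq:D}, the $\chi^2$ divergences at the design points sum to at most a constant times
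\[
n\epsilon^2a^4\omega\quad\text{for }\mathcal M,\qquad\qquad n\epsilon^2(a^4\omega+a^6)\quad\text{for }\mathcal M_N .
\]
Now $a^4\omega\le c_1^4(n\epsilon^2)^{-\gamma'/\gamma}$ and $a^6\le c_1^6(n\epsilon^2)^{-3\gamma'}$. In both cases the sum is $O(c_1^4)$. It bounds the Kullback--Leibler divergence, so by Pinsker's inequality the two laws are within $1/2$ in total variation when $c_1$ is small. Finally,
\[
\sd(f_0-f_1)^2\asymp\epsilon^2a^2\asymp\epsilon^{2-2\gamma'}n^{-\gamma'},
\]
which completes the proof. \qed

\end{document}
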